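# A sharp growth condition for the controllability of fractional dispersive systems with time-dependent intensity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study terminal control of the Caputo system $D^\alpha y=-f(t,y)Ay+Bu$, $0<\alpha<1$, where $A$ is symmetric positive semidefinite and $(A,B)$ satisfies Kalman's rank condition. The intensity $f\ge0$ has a positive lower bound during some time interval, and $f(t,y)\le\omega(|y|)$ for a given continuous, positive, nondecreasing $\omega$. We prove that all such systems are globally controllable if and only if $[B|AB]$ has full row rank or $\int^\infty\omega(s)^{1-1/\alpha}ds=\infty$. The counterexamples depend on time, and one of them is an autonomous intensity switched off before the final time. We also treat the linearized system, with a coefficient that lies between $0$ and $M$ and is at least $1$ on the first half of the time interval. If $[B|AB]$ does not have full row rank, then in the worst case the inverse Gramian has exact order $M^{1/\alpha}$, and the unavoidable size of the state has exact order $M^{1/\alpha-1}$.

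**MSC (2020):** Primary: 93B05; Secondary: 26A33, 34A08, 34H05

## 1 Introduction

In an ordinary differential equation, a positive scalar factor in front of the drift only changes the speed at which orbits are traversed. In an equation with memory it also changes the orbits. We ask how large such a factor may be before controllability is lost.

The system under consideration is
$$D^\alpha y(t)=-f(t,y(t))Ay(t)+Bu(t),\quad t\in[0,T],\qquad y(0)=y_0. \tag{1}$$
Throughout, $D^\alpha$ is the Caputo derivative of order $\alpha\in(0,1)$, $A\in\mathbb R^{d\times d}$ is symmetric positive semidefinite, and $B\in\mathbb R^{d\times N}$. Jolić, Konjik and Mitrović [8] proposed (1), with $f=f(y)>0$, as a model of species that disperse to avoid crowding; see also [7]. The function $f$ is the intensity of dispersion. Its dependence on $t$ allows dispersion to be seasonal.

Freezing the intensity leads to the linearized system
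$$D^\alpha y=-g(t)Ay+Bu. \tag{2}$$
By [8, Th. 3.4], for continuous positive $g$ this system is controllable exactly when
$$\operatorname{rank}[B|AB|\cdots|A^{d-1}B]=d. \tag{3}$$
Theorem 4.3 of [8] asserts that (3) also gives global controllability of the autonomous nonlinear system in any time. The argument rests on two estimates for (2). The first is $\|W^{-1}\|\le C\max\{1,M\}$, where $W$ is a controllability Gramian and $M=\max g$ [8, Lemma 4.2]. The second is a bound on the controlled state that is independent of $g$.

Some nondegeneracy has to be added when $\operatorname{rank}B<d$. Indeed, $W$ degenerates as $g\to0$, and the nonlinear statement fails for rapidly decaying $f$ (Remark 4.4). For $\alpha=1$, a lower bound on $\int_0^T g$ is enough to obtain both estimates (Remark 3.2). Our aim is to find exactly what can be obtained for $\alpha<1$.

Assume (3). The main result, Theorem 4.1, concerns all intensities $f\ge0$ that are measurable in $t$, continuous in $y$, bounded away from zero during some time interval, and bounded above by $\omega(|y|)$. Here $\omega$ is a fixed continuous, positive, nondecreasing function. All these systems are globally controllable if and only if $\operatorname{rank}[B|AB]=d$ or
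$$\int_0^\infty\omega(s)^{1-1/\alpha}\,ds=\infty. \tag{4}$$
For $\omega(s)=1+s^q$, condition (4) reads $q\le\alpha/(1-\alpha)$. Example 4.2 gives an explicit three-dimensional system which is controllable precisely in this range. The counterexamples use the weakening of dispersion before time $T$. We do not claim that (4) is necessary for autonomous $f$, or for $f$ bounded away from zero up to time $T$. For continuous positive autonomous $f$, conditions (3) and (4) let us join any two states in every sufficiently large time, however fast $f$ decays (Corollary 4.3).

We also find the sharp form of the two linear estimates. Assume (3) and $\operatorname{rank}[B|AB]<d$, and let $g$ range over the coefficients with $0\le g\le M$ and $g\ge1$ on $[0,T/2]$. Then the worst-case value of $\|W^{-1}\|$ is of order $M^{1/\alpha}$, rather than $M$. In the worst case, the best trajectory from $0$ to a unit vector has size of order $M^{1/\alpha-1}$, rather than $1$ (Theorem 3.5). These exponents do not depend on $d$.

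Linearization followed by a fixed point argument is a standard route to global controllability; see [3, Th. 3.40], [4], and the recent work [15], which assumes uniform coercivity of a Gramian on a class of controls. We construct the controls differently, by Russell's passage from stabilizability to controllability [12] and the polynomial overshoot bound for pole placement (cf. [2]). The resulting trajectories have spikes, and (4) is what keeps them bounded. The lower bounds come from a singular coefficient for which (2) has a conserved linear functional at time $T$. It is built from the overshoot density of a stable subordinator, known from the generalized arcsine law [1, Ch. III]. This obstruction differs from that of Lü and Zuazua [10], which concerns keeping the state at rest after time $T$. To our knowledge, criterion (4) and the two sharp exponents are new.

Section 2 collects the tools from fractional calculus. Section 3 contains the upper and lower bounds for (2), and Section 4 treats the nonlinear system. One integral is computed in the Appendix.

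## 2 Preliminaries

We use the notation
$$I^\alpha w(t)=\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}w(s)\,ds,\qquad k(t)=\frac{(T-t)^{\alpha-1}}{\Gamma(\alpha)},\qquad \beta=\frac1\alpha-1,$$
so that $I^\alpha w(T)=\int_0^Tkw\,dt$. The equation $D^\alpha x=w$, $x(0)=x_0$, always means $x=x_0+I^\alpha w$. The identity matrix is $\mathbb I$, and $x_\pm=\max\{\pm x,0\}$.

**2.1 Definition.** *Let $u\in L^1(0,T;\mathbb R^N)$. A solution of (1) is a function $y\in C([0,T];\mathbb R^d)$ with $y=y_0+I^\alpha(-f(\cdot,y)Ay+Bu)$ almost everywhere. System (1) is controllable if for all $y_0,y_T\in\mathbb R^d$ there are such a $u$ and a solution with $y(T)=y_T$.*

Our negative results thus exclude all integrable controls. The controls that we construct are bounded.

We use the following standard facts (cf. [13]). The operator $I^\alpha$ is bounded on $L^1$, bounded from $L^p$ to $C([0,T])$ for $p>1/\alpha$, and compact from $L^\infty$ to $C([0,T])$. A linear equation with bounded measurable coefficients has a unique solution, given by its Neumann series, and the solution depends continuously on the source in $L^1$. If coefficients and sources converge boundedly almost everywhere, the solutions converge uniformly. Continuous dependence on $g$ is understood in this last sense.

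### 2.1 Comparison results

The next inequality is well known (see e.g. [9]). We include the short proof.

**2.2 Lemma.** *Let $w\in L^\infty(0,T)$, $x=x_0+I^\alpha w$, and let $\Theta\in C^1(\mathbb R)$ be convex. Then $\Theta(x)\le\Theta(x_0)+I^\alpha(\Theta'(x)w)$.*

**Proof.** For $v\in C^1([0,T])$, integration by parts gives
$$\Gamma(1-\alpha)D^\alpha v(t)=\frac{v(t)-v(0)}{t^\alpha}+\alpha\int_0^t\frac{v(t)-v(s)}{(t-s)^{1+\alpha}}\,ds. \tag{5}$$
If $w\in C_c^\infty(0,T)$, this applies to $x$ and to $\Theta(x)$. By convexity, $\Theta(x(t))-\Theta(x(s))\le\Theta'(x(t))(x(t)-x(s))$. Hence $D^\alpha\Theta(x)\le\Theta'(x)w$, and we apply $I^\alpha$. The general case follows by approximating $w$ in $L^p$, $p>1/\alpha$. $\square$

**2.3 Lemma.** *Let $g\ge0$ be bounded and measurable.*

*(i) If $D^\alpha x=-gx+w$ with $x(0)\ge0$ and $0\le w\in L^\infty$, then $x\ge0$.*

*(ii) If $D^\alpha y=-gAy+w$, $y(0)=y_0$, with $w\in L^1$, then $|y|\le|y_0|+I^\alpha|w|$ almost everywhere, and everywhere if $w$ is bounded.*

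*(iii) If $D^\alpha h=gh$, $h(0)=1$, then $h\ge\exp(I^\alpha g)$.*

Part (iii) is an instance of the estimates of Grigor'yan and Verbitsky [5].

**Proof.** (i) For $\Theta(x)=x_-^2$ we have $\Theta'(x)(-gx+w)=-2gx_-^2-2x_-w\le0$. Lemma 2.2 gives $x_-=0$.

(ii) By density we may assume that $w$ is bounded. Use an orthonormal eigenbasis of $A$, with eigenvalues $\mu_i\ge0$. Let $D^\alpha x_i=-\mu_igx_i+|w_i|$, $x_i(0)=|y_{0,i}|$. By (i), $x_i\pm y_i\ge0$. Thus $|y_i|\le x_i\le|y_{0,i}|+I^\alpha|w_i|$, and Minkowski's inequality gives the claim.

(iii) For $x=I^\alpha g$, Lemma 2.2 gives $e^x\le1+I^\alpha(ge^x)$. Iterating this inequality bounds $e^x$ by the Neumann series of $h$. $\square$

### 2.2 Two effects of memory

A function with nonnegative Caputo derivative need not be increasing. The following lemma limits how far it can rise above its final value. Estimates over successive levels are familiar from Osgood-type blow-up criteria for Volterra equations (cf. [11]). Here we estimate the integral of $D^\alpha h$ between two levels, rather than the time spent between them.

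**2.4 Lemma.** *Let $\Omega:[0,\infty)\to(0,\infty)$ be nondecreasing. Suppose that $h\ge0$, $h(T)=1$, and that $w=D^\alpha h$ is bounded and satisfies $0\le w\le\Omega(h)h$. Then*
$$\int_2^{\max h}\Omega(s)^{-\beta}ds\le c_\alpha T^{1-\alpha},\qquad \frac1T\int_0^Th\,dt\le\frac1\alpha,$$
*where $c_\alpha$ depends only on $\alpha$.*

**Proof.** We have $h(0)+\int_0^Tkw\,dt=1$. Therefore $h(0)\le1$ and $\int_0^Tw\,dt\le\Gamma(\alpha)T^{1-\alpha}$. Moreover,
$$\frac1T\int_0^Th\,dt=h(0)+\int_0^T\frac{(T-s)^\alpha}{T\,\Gamma(1+\alpha)}w(s)\,ds\le h(0)+\frac1\alpha\int_0^Tkw\,ds\le\frac1\alpha .$$

For $n\ge0$ with $2^n\le\max h$, let $t_n$ be the first time at which $h=2^n$. Let $n\ge1$. Since $w\ge0$ and the kernel of $I^\alpha$ is decreasing, the interval $[0,t_{n-1}]$ contributes no more to $h(t_n)$ than to $h(t_{n-1})$. Hence, for every $\delta>0$,
$$2^{n-1}\le\frac1{\Gamma(\alpha)}\int_{t_{n-1}}^{t_n}(t_n-s)^{\alpha-1}w\,ds\le\frac{2^n\Omega(2^n)\delta^\alpha}{\Gamma(1+\alpha)}+\frac{\delta^{\alpha-1}}{\Gamma(\alpha)}\int_{t_{n-1}}^{t_n}w\,ds,$$
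where we have split the integral at $t_n-s=\delta$. Choose $\delta^\alpha=\Gamma(1+\alpha)/(4\Omega(2^n))$. With $c_\alpha=4(4/\Gamma(1+\alpha))^\beta$ we obtain
$$\int_{2^n}^{2^{n+1}}\Omega^{-\beta}ds\le2^n\Omega(2^n)^{-\beta}\le\frac{c_\alpha}{\Gamma(\alpha)}\int_{t_{n-1}}^{t_n}w\,ds.$$
Summing over $n$ gives the first inequality, which is trivial if $\max h<2$. $\square$

For $b\in(0,T)$, define the increasing function
$$g_*(t)=\frac{(T-b)^\alpha}{\Gamma(1-\alpha)(b-t)^\alpha(T-t)^\alpha},\qquad0\le t<b. \tag{6}$$
The product $kg_*$ is the overshoot density mentioned in the Introduction. Its classical reproducing property is proved in the Appendix.

**2.5 Lemma.** *For every $w\in L^1(0,b)$,*
$$\int_0^bkg_*\,I^\alpha w\,dt=\int_0^bkw\,dt.$$

## 3 Linearized control problem

In this section $g\ge0$ is bounded and measurable, and $\rho=|y_0|+|y_T|$. We denote by $\Psi$ the solution of $D^\alpha\Psi=-gA\Psi$, $\Psi(0)=\mathbb I$. By Lemma 2.3 (ii), $\|\Psi(t)\|\le1$.

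### 3.1 Controllability with uniform estimates

The constant in the following proposition does not depend on any upper bound for $g$.

**3.1 Proposition.** *Assume (3), and let $m>0$. There is $C=C(A,B,m)$ with the following property. If $\int_0^Tkg\,dt\ge m$, then for all $y_0,y_T$ there are a bounded control $u$, a solution $y$ of (2) from $y_0$ to $y_T$, and a function $h>0$ with $h(T)=1$, such that*
$$0\le D^\alpha h\le Cgh,\qquad|y|\le C\rho(1+h),\qquad|u|\le C\rho\,gh,\qquad\int_0^Tk|u|\,dt\le C\rho. \tag{7}$$
*The solution $y$ depends continuously on $g$.*

**Proof.** We first choose a feedback. By Heymann's lemma [6], there are a matrix $K_0$ and a vector $b_0\in\operatorname{ran}B$ such that the single-input pair $(-A+BK_0,b_0)$ is controllable. For such a pair, any monic polynomial of degree $d$ is the closed-loop characteristic polynomial of a feedback that is an affine function of its coefficients [14, Ch. 5]. Thus, for $\lambda\ge1$, there is a matrix $K$, with entries polynomial in $\lambda$, such that $F=-A+BK$ has the eigenvalues $\lambda,2\lambda,\dots,d\lambda$. The spectral projections
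$$P_j=\prod_{i\ne j}\frac{F-i\lambda\mathbb I}{(j-i)\lambda}$$
grow at most polynomially in $\lambda$. Fix $\lambda$ so large that $e^{-\lambda m}\sum_j\|P_j\|\le1/2$.

Let $D^\alpha h_j=j\lambda gh_j$, $h_j(0)=1$. By Lemma 2.3 (iii), $h_j\ge1$ and $h_j(T)\ge e^{\lambda m}$. Put
$$U(t)=\sum_{j=1}^d\frac{h_j(t)}{h_j(T)}P_j,\qquad h(t)=\frac1d\sum_{j=1}^d\frac{h_j(t)}{h_j(T)}.$$
Then $D^\alpha U=gFU$, $U(T)=\mathbb I$ and $\|U(0)\|\le1/2$. For any $\xi\in\mathbb R^d$, the pair
$$y=U\xi+\Psi\,(y_0-U(0)\xi),\qquad u=gKU\xi$$
solves (2) with $y(0)=y_0$. It satisfies $y(T)=y_T$ if
$$\xi=(\mathbb I-\Psi(T)U(0))^{-1}(y_T-\Psi(T)y_0).$$
The inverse exists because $\|\Psi(T)U(0)\|\le1/2$, and we get $|\xi|\le2\rho$.

Finally, $\|U\|\le Ch$ and $\lambda gh\le D^\alpha h\le d\lambda gh$. In particular, $\lambda\int_0^Tkgh\,dt\le h(T)=1$. This gives (7). All objects in the construction depend continuously on $g$. $\square$

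**3.2 Remark.** The same construction works for $\alpha=1$. Then $h$ is nondecreasing, so $h\le1$. Hence $|y|\le2C\rho$ and $\int_0^T|u|^2dt\le C^2\rho^2\|g\|_\infty$. These are estimates of the form used in [8]. With them, the fixed point argument of Section 4 needs no condition on the growth of $\omega$ when $\alpha=1$.

For $\alpha<1$, a uniform bound on the state is still available if $B$ and $AB$ span the state space.

**3.3 Proposition.** *Let $\operatorname{rank}[B|AB]=d$, and let $a\ge0$ be bounded, measurable and not almost everywhere zero. There is $C=C(A,B,\alpha,T,a)$ with the following property. Given $M$, $y_0$ and $y_T$, one can assign continuously to each $g$ with $a\le g\le M$ a solution of (2) from $y_0$ to $y_T$ with $\|y\|_\infty\le C\rho$. The controls have a common bound, which may depend on $M$.*

**Proof.** Let $P$ be the orthogonal projection onto $(\operatorname{ran}B)^\perp$. A function $y$ with bounded $D^\alpha y$ solves (2) for some bounded $u$ exactly when $P(D^\alpha y+gAy)=0$. By the rank assumption, there is a matrix $L$ with $PABL=P$. The matrices $Q_0=\mathbb I-BLA$ and $Q_1=Q_0+BL$ satisfy
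$$PQ_0=PQ_1=P,\qquad PAQ_0=0,\qquad PAQ_1=P.$$

Let $D^\alpha\phi=-g\phi$, $\phi(0)=1$, and define $\phi_a$ in the same way with $a$ in place of $g$. Lemma 2.3 (i), applied to $\phi$ and then to $\phi_a-\phi$, gives $0\le\phi\le\phi_a\le1$. Also $\phi_a(T)<1$. Otherwise $a\phi_a=0$ almost everywhere, which forces $\phi_a\equiv1$ and then $a=0$. Consequently,
$$Z(t)=\frac{Q_0-\phi(t)Q_1}{1-\phi(T)}$$
is bounded independently of $g$ and $M$. It satisfies $P(D^\alpha Z+gAZ)=0$, $PZ(0)=0$ and $PZ(T)=P$.

It remains to correct the end values. Let $0<\delta<T$, and let $\vartheta:[0,T]\to[0,1]$ be smooth, with $\vartheta(0)=1$ and $\vartheta=0$ on $[\delta,T]$. Put
$$V(t)=-\vartheta(t)Z(0)+\vartheta(T-t)(\mathbb I-Z(T)),$$
so that $PV=0$. Let $D^\alpha G=-gAG-gAV$, $G(0)=0$. By Lemma 2.3 (ii), $\|G\|\le CM\delta^\alpha$. Fix $\delta=\delta(M)$ so that this is at most $1/2$.

The matrix $Y=Z+V+G$ is bounded independently of $g$ and $M$. It satisfies $P(D^\alpha Y+gAY)=0$, $Y(0)=0$ and $Y(T)=\mathbb I+G(T)$. Hence
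$$y=\Psi y_0+Y\,Y(T)^{-1}(y_T-\Psi(T)y_0)$$
has all the stated properties. $\square$

### 3.2 Lower bounds. The Gramian

Suppose that $\operatorname{rank}[B|AB]<d$. Choose $\zeta\ne0$ orthogonal to the ranges of $B$ and $AB$, and scale it so that $|A\zeta|\le1$. For $\sigma>0$ put $\eta=(\mathbb I+\sigma A)\zeta\ne0$.

**3.4 Lemma.** *Let $0<b<T$, and let $g_*$ be given by (6). Every solution of (2) with $y_0=0$ satisfies*
$$\langle\eta,y(T)\rangle=\int_0^bk\,(\sigma g_*-g)\langle\zeta,Ay\rangle\,dt-\int_b^Tkg\,\langle\eta,Ay\rangle\,dt. \tag{8}$$

**Proof.** Put $x_j=\langle\zeta,A^jy\rangle$. By the choice of $\zeta$, the control drops out of the equations for $x_0$ and $x_1$:
$$x_0=-I^\alpha(gx_1),\qquad x_1=-I^\alpha(gx_2).$$
Both sides are continuous, so these equations hold at every point. Thus
$$\langle\eta,y(T)\rangle=x_0(T)+\sigma x_1(T)=-\int_0^Tkg(x_1+\sigma x_2)\,dt.$$
By Lemma 2.5, $-\int_0^bkgx_2\,dt=\int_0^bkg_*x_1\,dt$. This gives (8). $\square$

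The right-hand side of (8) would vanish for the singular coefficient equal to $\sigma g_*$ on $[0,b)$ and to $0$ afterwards. We shall approximate this coefficient by bounded ones.

For $y_0=0$ and bounded $u$ we have $y(T)=\int_0^T\Phi(t,T)Bu(t)\,dt$. Here $\Phi$ is the state-transition matrix of [8], and $\|\Phi(t,T)\|\le k(t)$ by Lemma 2.3 (ii). The Gramian of [8] is
$$W_g=\int_0^T(T-t)^{1-\alpha}\Phi(t,T)BB^{\mathrm T}\Phi(t,T)^{\mathrm T}dt.$$
If every state can be reached from $0$ by a bounded control, then $W_g$ is invertible and
$$\langle W_g^{-1}y_T,y_T\rangle=\Gamma(\alpha)\min\Big\{\int_0^Tk|u|^2dt:\ u\in L^\infty\text{ steers }0\text{ to }y_T\Big\}. \tag{9}$$
This follows from the Cauchy–Schwarz inequality, with equality for $u=(T-t)^{1-\alpha}B^{\mathrm T}\Phi(t,T)^{\mathrm T}W_g^{-1}y_T$.

**3.5 Theorem.** *Assume (3), and let $1<p<\infty$. The constants below depend only on $A,B,\alpha,T,p$ and, in (i), on $m$.*

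*(i) Let $m>0$, $M\ge1$, $0\le g\le M$ and $\int_0^Tkg\,dt\ge m$. Then $0$ can be steered to any unit vector with*
$$\|y\|_\infty\le CM^{1/\alpha-1},\qquad\int_0^Tk|u|^p\,dt\le CM^{(p-1)/\alpha}.$$
*In particular, $\|W_g^{-1}\|\le CM^{1/\alpha}$.*

*(ii) Let $\operatorname{rank}[B|AB]<d$. There are $c>0$ and a unit vector $y_T$ with the following property. For every $M\ge1$ there is a continuous $g:[0,T]\to(0,M]$, with $g\ge1$ on $[0,T/2]$, such that every solution of (2) from $0$ to $y_T$ satisfies*
$$\|y\|_\infty\ge cM^{1/\alpha-1},\qquad\int_0^Tk|u|^p\,dt\ge cM^{(p-1)/\alpha}.$$
*In particular, the coefficient obtained for $p=2$ satisfies $\|W_g^{-1}\|\ge cM^{1/\alpha}$.*

**Proof.** The statements about $W_g$ follow from (9) and the case $p=2$.

(i) Use Proposition 3.1. Lemma 2.4 with $\Omega\equiv CM$ gives $\max h\le C'M^\beta$. By (7), $\|y\|_\infty\le C''M^\beta$ and $\|u\|_\infty\le C''M^{1/\alpha}$. Finally, $\int k|u|^p\le\|u\|_\infty^{p-1}\int k|u|$.

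(ii) *Choice of the coefficient.* Let $b=T/2$, $r=b-t$ and $p'=p/(p-1)$. Fix $\nu\in(1/p',1)$, and put
$$c_1=\frac{2^{-\alpha}}{\Gamma(1-\alpha)},\qquad C_\nu=\alpha\int_0^1\frac{\theta^{-\nu}-1}{(1-\theta)^{1+\alpha}}\,d\theta<\infty.$$
Then $c_1r^{-\alpha}\le g_*\le2^\alpha c_1r^{-\alpha}$ on $[0,b)$. Choose $\sigma$ so large that $\sigma g_*(0)\ge1$, and that $\Gamma(1-\alpha)\mu\sigma c_1\ge C_\nu$ for every positive eigenvalue $\mu$ of $A$. Let $y_T=\eta/|\eta|$ and $\ell=(\sigma c_1/M)^{1/\alpha}$. Define
$$g(t)=\min\{\sigma g_*(t),M\}\quad(t<b),\qquad g(t)=Me^{-n(t-b)}\quad(t\ge b),$$
with $n$ to be chosen later. This function is continuous and positive, and $g\ge1$ on $[0,b]$. On $[0,b)$ it satisfies
$$g\ge\sigma c_1(r+\ell)^{-\alpha},\qquad0\le\sigma g_*-g\le Cr^{-\alpha}\mathbf 1_{\{r<2\ell\}}. \tag{10}$$
Let $y$ be a solution from $0$ to $y_T$, and call the two integrals in (8) $J_1$ and $J_2$. Then $|\eta|=J_1-J_2$.

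*Estimate of $J_1$.* Since $k$ is bounded on $[0,b]$, (10) gives
$$|J_1|\le C\ell^{1-\alpha}\|y\|_\infty. \tag{11}$$
To estimate $J_1$ by the control, let $\chi=(1+r/\ell)^{-\nu}$. Let $\chi^*$ be its right Riemann–Liouville derivative of order $\alpha$ on $[0,b]$. As in (5), in the variable $r$ we have
$$\Gamma(1-\alpha)\chi^*=\frac{\chi(r)}{r^\alpha}-\alpha\int_0^r\frac{\chi(s)-\chi(r)}{(r-s)^{1+\alpha}}\,ds\ge\frac{\chi(r)}{r^\alpha}-\frac{C_\nu\chi(r)}{(r+\ell)^\alpha}.$$
The inequality follows from the substitution $s+\ell=\theta(r+\ell)$. By (10) and the choice of $\sigma$, every positive eigenvalue $\mu$ of $A$ satisfies
$$\Gamma(1-\alpha)(\chi^*+\mu g\chi)\ge\chi r^{-\alpha}.$$

Let $D^\alpha x=-\mu gx+w$, $x(0)=0$, with $0\le w\in L^\infty$. Then $x\ge0$. Since $\chi$ is the right fractional integral of $\chi^*$, Fubini's theorem gives $\int_0^b\chi D^\alpha x\,dt=\int_0^b\chi^*x\,dt$. That is, $\int_0^b\chi w\,dt=\int_0^b(\chi^*+\mu g\chi)x\,dt$. Hence
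$$\int_0^b\chi r^{-\alpha}|x|\,dt\le\Gamma(1-\alpha)\int_0^b\chi|w|\,dt.$$
By writing $w=w_+-w_-$ and using density, this extends to all $w\in L^1$.

Apply this inequality to the components of $y$ that correspond to positive eigenvalues. They are the only ones that enter $Ay$. Since $\chi\ge3^{-\nu}$ for $r<2\ell$, (10) and Hölder's inequality give
$$|J_1|\le C\int_0^b\chi r^{-\alpha}|Ay|\,dt\le C\int_0^b\chi|u|\,dt\le C\ell^{1/p'}\Big(\int_0^Tk|u|^p\,dt\Big)^{1/p}. \tag{12}$$
The last step uses $\nu p'>1$ and $k\ge k(0)>0$. The constants in (11) and (12) do not depend on $M$ or $n$.

*Estimate of $J_2$.* Clearly $|J_2|\le C\|y\|_\infty\int_b^Tkg\,dt$. By Lemma 2.3 (ii) and Fubini's theorem, also $|J_2|\le C\int_0^Tk|u|E_n\,ds$, where
$$E_n(s)=\frac1{\Gamma(\alpha)k(s)}\int_{\max\{s,b\}}^T(t-s)^{\alpha-1}k(t)g(t)\,dt.$$
The Beta integral shows that $0\le E_n\le CM$. Moreover, $E_n(s)\to0$ for each $s<T$ as $n\to\infty$. By dominated convergence, we can fix $n$ so that
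$$\int_b^Tkg\,dt\le\ell^{1-\alpha},\qquad\int_0^TkE_n^{p'}ds\le\ell.$$
Then $J_2$ obeys the same final bounds as $J_1$ in (11) and (12).

Consequently $\|y\|_\infty\ge c\,\ell^{\alpha-1}$ and $\int_0^Tk|u|^p\,dt\ge c\,\ell^{1-p}$. Since $\ell$ is a fixed multiple of $M^{-1/\alpha}$, this proves (ii). $\square$

**3.6 Remark.** Lemma 4.2 of [8] concerns the Gramian over a final subinterval of $[0,T]$. That matrix is at most $W_g$, so the lower bound in (ii) applies to its inverse too.

When $\operatorname{rank}[B|AB]<d$, even the assumption $g\ge1$ on all of $[0,T]$ does not restore a uniform bound on the state. Fix $b<T$ and $\sigma$ with $\sigma g_*(0)\ge1$. Take continuous $g_M\ge1$ that equal $\min\{\sigma g_*,M\}$ on $[0,b)$ and tend to $1$ in $L^1((b,T),k\,dt)$ as $M\to\infty$. By (8), any solutions $y_M$ from $0$ to $\eta/|\eta|$ satisfy
$$\liminf_{M\to\infty}\|y_M\|_\infty\ge\frac{\Gamma(1+\alpha)}{\|A\|(T-b)^\alpha}.$$
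The right-hand side is arbitrarily large when $b$ is close to $T$.

## 4 The main result

Let $\omega:[0,\infty)\to(0,\infty)$ be continuous and nondecreasing. We consider the following conditions on the intensity:

- **(a1)** $f:[0,T]\times\mathbb R^d\to[0,\infty)$ is measurable in $t$ and continuous in $y$;
- **(a2)** $\inf_{J\times\mathbb R^d}f>0$ for some interval $J\subset[0,T]$ of positive length;
- **(a3)** $f(t,y)\le\omega(|y|)$ for all $t$ and $y$.

**4.1 Theorem.** *Let $A$ be symmetric positive semidefinite, $0<\alpha<1$ and $0<b<T$. The following are equivalent.*

*(i) System (1) is controllable, with bounded controls, for every $f$ satisfying (a1)–(a3).*

*(ii) System (1) is controllable for every $f(t,y)=\mathbf 1_{[0,b]}(t)f_0(y)$ with $f_0$ continuous and $\omega(0)\le f_0(y)\le\omega(|y|)$.*

*(iii) System (1) is controllable for every jointly continuous, strictly positive $f$ satisfying (a3), and (a2) with $J=[0,b]$.*

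*(iv) The Kalman condition (3) holds, and either $\operatorname{rank}[B|AB]=d$ or $\omega$ satisfies (4).*

**Proof.** Clearly (i) implies (ii) and (iii).

*(iv) implies (i).* Fix $y_0,y_T$, and put $\rho=|y_0|+|y_T|$ and $a=\mathbf 1_J\inf_{J\times\mathbb R^d}f$. For $R>0$, let $\pi_R$ be the radial projection onto the ball $\{|y|\le R\}$. For $v\in C([0,T];\mathbb R^d)$ define
$$g_v(t)=f(t,\pi_Rv(t)),\qquad\text{so that}\qquad a\le g_v\le\omega(R).$$
Let $\mathcal T(v)$ be the following solution of (2), with $g=g_v$, from $y_0$ to $y_T$. If $\operatorname{rank}[B|AB]=d$, it is given by Proposition 3.3 with $M=\omega(R)$. Otherwise it is given by Proposition 3.1 with $m=\int_0^Tka\,dt$.

If $v_n\to v$ uniformly, then $g_{v_n}\to g_v$ boundedly and pointwise. Hence $\mathcal T$ is continuous. For fixed $R$, the states and controls are bounded uniformly in $v$. In the case of Proposition 3.1 this follows from (7) and Lemma 2.4 with $\Omega\equiv C\omega(R)$. Thus $D^\alpha\mathcal T(v)$ is uniformly bounded, and the range of $\mathcal T$ is relatively compact. By Schauder's theorem, $\mathcal T$ has a fixed point $y$.

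It suffices to bound $y$ independently of $R$, since then $\pi_Ry=y$ for large $R$ and $y$ solves (1). If $\operatorname{rank}[B|AB]=d$, Proposition 3.3 gives such a bound. Otherwise (4) holds. By (a3) and (7), at the fixed point we have
$$g_y\le\omega(|y|)\le\omega(C\rho(1+h)).$$
Hence Lemma 2.4 applies to $h$ with
$$\Omega(s)=C\,\omega(C\rho(1+s)).$$
This function does not depend on $R$, and $\int_2^\infty\Omega^{-\beta}ds=\infty$ by (4). Therefore $\max h$ is bounded independently of $R$, and so is $|y|\le C\rho(1+h)$.

*Each of (ii) and (iii) implies (iv).* Every solution of (1) solves (2) with the bounded coefficient $g(t)=f(t,y(t))$. If (3) fails, the Neumann series shows that solutions with $y_0=0$ stay in the proper subspace $\operatorname{ran}[B|\cdots|A^{d-1}B]$. Then (ii) and (iii) both fail.

It remains to consider the case $\operatorname{rank}[B|AB]<d$ and $\int_0^\infty\omega^{-\beta}ds<\infty$. We use Lemma 3.4 with $\sigma=\omega(0)/g_*(0)$, so that $\sigma g_*\ge\omega(0)$ on $[0,b)$. Put
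$$\Lambda(t)=\int_0^\infty(\sigma g_*(t)-\omega(s))_+\,ds,\qquad0\le t<b.$$
Since $\omega$ is nondecreasing,
$$s\,(\sigma g_*(t)-\omega(s))_+\le\Lambda(t)\qquad\text{for all }s\ge0. \tag{13}$$
Further, $g_*(t)\le(b-t)^{-\alpha}/\Gamma(1-\alpha)$. Tonelli's theorem and scaling in $r=b-t$ give
$$\Lambda_0:=\int_0^bk\Lambda\,dt\le k(b)\int_0^\infty\!\!\int_0^\infty\Big(\frac{\sigma r^{-\alpha}}{\Gamma(1-\alpha)}-\omega(s)\Big)_+dr\,ds=C\int_0^\infty\omega(s)^{-\beta}ds<\infty.$$

To disprove (ii), take
$$f_0(y)=\omega(\langle\zeta,Ay\rangle_-). \tag{14}$$
Since $|A\zeta|\le1$, we have $\omega(0)\le f_0(y)\le\omega(|y|)$. Let $y$ be any solution with $y_0=0$, and put $x=\langle\zeta,Ay\rangle$. The second integral in (8) vanishes. In the first, $(\sigma g_*-g)x\ge0$ where $x\ge0$, because $g=\omega(0)$ there. Where $x<0$, (13) with $s=|x|$ gives $(\sigma g_*-g)x\ge-\Lambda$. Therefore
$$\langle\eta,y(T)\rangle\ge-\Lambda_0,$$
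whatever the control. The states reachable from $0$ lie in a half-space, so (ii) fails.

To disprove (iii), take
$$f(t,y)=\begin{cases}\min\{\sigma g_*(t),\omega(|y|)\},&t<b,\\[4pt]\dfrac{\omega(|y|)}{1+\sqrt{t-b}\;|y|\,\omega(|y|)},&t\ge b.\end{cases}$$
This function is positive and satisfies (a3), and $f\ge\omega(0)$ on $[0,b]\times\mathbb R^d$. It is jointly continuous because $g_*(t)\to\infty$ as $t\uparrow b$. For $t>b$ we have $f(t,y)|y|\le(t-b)^{-1/2}$. By (8) and (13) with $s=|y|$, every solution with $y_0=0$ satisfies
$$|\langle\eta,y(T)\rangle|\le\Lambda_0+|A\eta|\int_b^T\frac{k(t)}{\sqrt{t-b}}\,dt<\infty.$$
So (iii) fails too. $\square$

**4.2 Example.** Consider three patches in a row, with the control acting on the first, and let dispersion stop at a time $b\in(0,T)$. For $q>0$, take
$$A=\begin{pmatrix}1&-1&0\\-1&2&-1\\0&-1&1\end{pmatrix},\qquad B=\begin{pmatrix}1\\0\\0\end{pmatrix},\qquad f(t,y)=\mathbf 1_{[0,b]}(t)\big(1+(y_2-y_3)_+^q\big).$$
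Condition (3) holds. The intensity is given by (14) with $\zeta=(0,0,1)^{\mathrm T}/\sqrt2$ and $\omega(s)=1+(\sqrt2\,s)^q$. By Theorem 4.1 and its proof, this system is controllable if and only if
$$q\le\frac{\alpha}{1-\alpha}.$$

For autonomous intensities, condition (a2) can be replaced by a condition on the time.

**4.3 Corollary.** *Assume (3). There is $C_0=C_0(A,B,\alpha)$ with the following property. Let $f:\mathbb R^d\to(0,\infty)$ be continuous, with $f(y)\le\omega(|y|)$ for some $\omega$ satisfying (4). Then a bounded control steers (1) from $y_0$ to $y_T$ whenever*
$$T^\alpha\min\{f(y):|y|\le C_0(|y_0|+|y_T|)\}\ge1.$$

**Proof.** We may assume $\rho=|y_0|+|y_T|>0$. Let $C$ be the constant of Proposition 3.1 for $m=1/(2\Gamma(\alpha))$, and put $C_0=2C(1+1/\alpha)$. Consider the closed convex set
$$X=\Big\{v\in C([0,T];\mathbb R^d):\ \frac1T\int_0^T|v|\,dt\le\frac{C_0\rho}2\Big\}.$$
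If $v\in X$, then $|\pi_Rv|\le|v|\le C_0\rho$ on a set of measure at least $T/2$. On that set $g_v\ge T^{-\alpha}$. Since $k\ge T^{\alpha-1}/\Gamma(\alpha)$, it follows that $\int_0^Tkg_v\,dt\ge m$.

Thus Proposition 3.1 defines $\mathcal T$ on $X$. By (7) and the second inequality of Lemma 2.4, $\mathcal T(X)\subset X$. The fixed point, and its bound independent of $R$, are obtained as in Theorem 4.1. $\square$

**4.4 Remark.** The order of this time cannot be improved in general. Assume (3) and $\operatorname{rank}B<d$, and let $f(y)=(1+|y|^2)^{-\gamma/2}$ with $\gamma\ge1$. Let $e$ be a unit vector orthogonal to $\operatorname{ran}B$, and let $y$ be a solution from $0$ to $\rho e$. The function $x=\langle e,y\rangle$ satisfies $|D^\alpha x|\le\|A\|(\rho/2)^{1-\gamma}$ wherever $x\ge\rho/2$. Apply Lemma 2.2 with $\Theta(x)=(x-\rho/2)_+^2$ at the first time when $x=\rho$. This gives
$$\frac{\rho^2}4\le\rho\,\|A\|\Big(\frac\rho2\Big)^{1-\gamma}\frac{T^\alpha}{\Gamma(1+\alpha)}.$$
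Thus $T^\alpha\ge c\rho^\gamma$, which matches Corollary 4.3 as $\rho\to\infty$. This $f$ satisfies the hypotheses of [8, Th. 4.3], so that theorem needs an additional assumption. We do not know whether (4) can be omitted from Corollary 4.3.

## Appendix

We prove Lemma 2.5. By Fubini's theorem, it suffices to show that for $0\le t<b$
$$\frac1{\Gamma(\alpha)}\int_t^b(s-t)^{\alpha-1}k(s)g_*(s)\,ds=k(t).$$
By (6), this is equivalent to
$$(T-b)^\alpha(T-t)^{1-\alpha}\int_t^b\frac{(s-t)^{\alpha-1}}{(b-s)^\alpha(T-s)}\,ds=\Gamma(\alpha)\Gamma(1-\alpha). \tag{15}$$
The substitution
$$z=\frac{(s-t)(T-b)}{(b-s)(T-t)}$$
maps $(t,b)$ onto $(0,\infty)$, and
$$\frac{dz}z=\frac{(b-t)\,ds}{(s-t)(b-s)},\qquad1+z=\frac{(b-t)(T-s)}{(b-s)(T-t)}.$$
Hence the left-hand side of (15) equals $\int_0^\infty z^{\alpha-1}(1+z)^{-1}dz=\Gamma(\alpha)\Gamma(1-\alpha)$. $\square$

## References

[1] Bertoin, J. *Lévy Processes*. Cambridge University Press, Cambridge, 1996.

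[2] Cheng, D., Guo, L., Lin, Y., Wang, Y. A note on overshoot estimation in pole placements. *J. Control Theory Appl.*, **2**:161–164, 2004.

[3] Coron, J.-M. *Control and Nonlinearity*. American Mathematical Society, Providence, 2007.

[4] Djordjević, J., Konjik, S., Mitrović, D., Novak, A. Global controllability for quasilinear nonnegative definite system of ODEs and SDEs. *J. Optim. Theory Appl.*, **190**(1):316–338, 2021.

[5] Grigor'yan, A., Verbitsky, I. Pointwise estimates of solutions to nonlinear equations for nonlocal operators. arXiv:1707.09596.

[6] Heymann, M. Comments on "On pole assignment in multi-input controllable linear systems". *IEEE Trans. Automat. Control*, **13**(6):748–749, 1968.

[7] Jolić, M. *Nonlinear control problems with and without fractional derivatives*. Doctoral dissertation, University of Novi Sad.

[8] Jolić, M., Konjik, S., Mitrović, D. Control theory for nonlinear fractional dispersive systems. arXiv:2212.12692.

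[9] Li, L., Liu, J.-G. A generalized definition of Caputo derivatives and its application to fractional ODEs. *SIAM J. Math. Anal.*, **50**(3):2867–2900, 2018.

[10] Lü, Q., Zuazua, E. On the lack of controllability of fractional in time ODE and PDE. *Math. Control Signals Syst.*, **28**:10, 2016.

[11] Mydlarczyk, W. A condition for finite blow-up time for a Volterra integral equation. *J. Math. Anal. Appl.*, **181**:248–253, 1994.

[12] Russell, D. L. Controllability and stabilizability theory for linear partial differential equations: recent progress and open questions. *SIAM Rev.*, **20**(4):639–739, 1978.

[13] Samko, S. G., Kilbas, A. A., Marichev, O. I. *Fractional Integrals and Derivatives*. Gordon and Breach, Yverdon, 1993.

[14] Sontag, E. D. *Mathematical Control Theory*, 2nd ed. Springer, New York, 1998.

[15] Tamekue, C., Ching, S. Control analysis and synthesis for general control-affine systems. arXiv:2503.05606.
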